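\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rms}{rms}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{The Exact Error Floor of Delay-Aware Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Edge devices can hide communication delay by training while the global model is in transit and then mixing it with their local models. This is the {\tt StoFedDelAv} algorithm of Nickel et al., whose bound on the convex loss gap grows linearly with the number of rounds $K$. We replace it by the sum of a $1/K$ term, a noise term and a closed-form heterogeneity floor, and we prove that this floor is the exact worst case, constant included. The result needs neither Lipschitz losses nor uniformly bounded dissimilarity. It holds under an explicit condition, met for every delay when the combiner weight $\alpha$ and the product of stepsize, smoothness and period are at most $1/2$. For every combiner weight we also determine the exact leading constant as the stepsize tends to zero, with a necessary and sufficient condition for quadratic losses to be the worst case. For long periods they are the worst case at all delays if $\alpha<7/8$, but not if $7/8<\alpha<1$. When communication takes a whole period, the sharp constants give the optimal combiner weight in closed form; it tends to $2-\sqrt2$ as the period grows.
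\end{abstract}

\section{Introduction}
\noindent Federated learning (FL) trains one model on data that remain on many edge devices~\cite{mcmahan}. Devices take gradient steps on their own data, and a server periodically averages their models. Over a wireless network the average may return many steps after the upload. Waiting for it wastes time, and overwriting the local model with it wastes the steps taken in the meantime.

A local-global combiner keeps part of those steps, but it also carries disagreement between devices from one round into the next. With heterogeneous data and a constant stepsize, the loss then settles above its minimum. In this work we compute how high this \emph{error floor} can be.

\subsection{Related Works}
The combiner was introduced in~\cite{lin2020} for full gradients. Nickel et al.~\cite{nickel} extended it to minibatch stochastic gradient descent (SGD). For convex, $L$-Lipschitz, $\beta$-smooth losses with uniformly bounded dissimilarity, their Theorem~1 bounds the loss gap after $T=K\tau$ steps of size $\eta$ by
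\begin{equation}\label{eq:old}
\frac1{2\eta\phi T}+\sqrt{\frac1{4\eta^2\phi^2T^2}+\frac{L\Psi}{\eta\phi T}}+L\Psi .
\end{equation}
(Convexity is used in their proofs.) Here $\phi$ scales as an inverse squared distance to the optimum. The quantity $\Psi$ is a sum of $K$ terms, each at least $\alpha\eta\Delta L$, where $\Delta$ is the delay. Thus \eqref{eq:old} diverges with $K$. A later hierarchical version attains an $O(1/K)$ rate under strong convexity~\cite{lin2023}. Related merging rules are used to overlap communication and computation in distributed training~\cite{douillard,loscar}.

Without delay, convex FL is well understood up to constant factors. Let $\delta$ measure heterogeneity at the optimum and $D$ the initial distance to it. Khaled et al.~\cite{khaled} proved the full-gradient bound $2D^2/(\eta T)+24\beta\eta^2\tau^2\delta^2$ for $\eta\beta\tau\le1/4$. Stochastic upper bounds appear in~\cite{koloskova,woodworth}, lower bounds in~\cite{glasgow,patel24}, and refinements under Hessian similarity in~\cite{patel26}. The bias of the limit is explicit for quadratics~\cite{charles} and is known to first order for strongly convex losses with bounded third derivatives~\cite{mangold}. Wang~\cite{wang} gives an exact worst-case trade-off between bias and conditioning for quadratics, with an extension to proximal updates on other losses. We know of no published sharp constant for the delayed combiner on general convex losses.

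We borrow several tools. Exact worst-case analysis, smooth convex interpolation and the Huber example come from~\cite{drori,taylor}. The suffix averaging in Lemma~\ref{lem:step} is due to Shamir and Zhang~\cite{shamir}. Devices with nearly parallel rank-one Hessians were used for lower bounds in~\cite{patel24}.

\subsection{Outline and Summary of Contributions}
\begin{itemize}
\item We prove a stochastic convergence bound with a closed-form heterogeneity floor (Theorem~\ref{thm:upper}) and show that this floor cannot be lowered (Theorem~\ref{thm:lower}).
\item For every combiner weight and delay, we find the exact small-stepsize constant (Theorem~\ref{thm:small}). It is sharp even under the stronger assumptions of~\cite{nickel}. Lemma~\ref{lem:kappa} decides when quadratics attain it.
\item We give a cruder bound that does not grow with $K$ for all stepsizes and weight schedules allowed in~\cite{nickel} (Proposition~\ref{prop:general}).
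\item We apply the results to the choice of combiner weight and minibatch sizes (Sec.~\ref{sec:opt}).
\end{itemize}

\section{System Model and Algorithm}
\subsection{Network and Machine Learning Model}
Device $i\in\{1,\dots,I\}$ has a finite dataset, a loss $F_i:\R^d\to\R$ and a weight $\rho_i>0$, with $\sum_i\rho_i=1$. The global loss is $F=\sum_i\rho_iF_i$. Training starts from a common model $x_0$.

\begin{assumption}\label{as:1}
Each $F_i$ is convex and $\beta$-smooth. The loss $F$ has a minimizer $w^\star$, with value $F^\star$, such that $\|x_0-w^\star\|\le D$ and $\sum_i\rho_i\|\nabla F_i(w^\star)\|^2\le\delta^2$.
\end{assumption}

The uniform bounds $\|\nabla F_i-\nabla F\|\le\delta_i$ of~\cite{nickel} imply the last inequality with $\delta^2=\sum_i\rho_i\delta_i^2$.

\begin{assumption}\label{as:2}
Given the past, the minibatch errors $\nu_i(t)$ are independent across devices and have mean zero. Their conditional second moments are at most $\sigma_i(k)^2$ for $(k-1)\tau<t\le k\tau$.
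\end{assumption}

We write
\[
\sigma^2=\frac1K\sum_{k=0}^{K-1}\sum_i\rho_i\sigma_i(k)^2,\qquad
\bar\sigma^2=\frac1K\sum_{k=0}^{K-1}\sum_i\rho_i^2\sigma_i(k)^2 .
\]
With equal weights, $\bar\sigma^2=\sigma^2/I$.

\subsection{{\tt StoFedDelAv} Algorithm}
We analyze the algorithm of~\cite{nickel} without change. Fix integers $\tau\ge1$ and $0\le\Delta\le\tau$, and a weight $\alpha\in(0,1]$ with $\alpha\Delta<\tau$. (If $\alpha\Delta=\tau$, the global model never moves.) Let $w_i(-\Delta)=x_0$. At time $k\tau-\Delta$ the devices upload their models, whose average is $x_k=\sum_i\rho_iw_i(k\tau-\Delta)$. They receive it at time $k\tau$. The updates are
\begin{align*}
\widetilde w_i(t)&=w_i(t-1)-\eta\big(\nabla F_i(w_i(t-1))+\nu_i(t)\big),\\
w_i(t)&=\begin{cases}\alpha x_k+(1-\alpha)\widetilde w_i(t),&t=k\tau,\\ \widetilde w_i(t),&\text{otherwise.}\end{cases}
\end{align*}
If $\Delta=0$, the upload precedes the combination. The output $w^K$ is the best of $x_0,\dots,x_{K-1}$, so
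\[
\E F(w^K)-F^\star\le\bar G_K\triangleq\frac1K\sum_{k=0}^{K-1}G_k,\qquad G_k\triangleq\E F(x_k)-F^\star .
\]

A \emph{round} runs from one upload to the next, and a \emph{cycle} from one combination to the next. We number the steps of a cycle by their \emph{position} $j=0,\dots,\tau-1$. The upload occurs after $q=\tau-\Delta$ steps. The combiner discounts the remaining steps, so step $j$ moves the global model with weight
\[
c_j=\begin{cases}1,&j<q,\\1-\alpha,&j\ge q,\end{cases}\qquad m\triangleq\sum_jc_j=\tau-\alpha\Delta .
\]

\section{Convergence Analysis of \texttt{StoFedDelAv}}
\noindent We first treat a fixed stepsize and then the limit of small stepsizes. All proofs are in the Appendix.

\begin{definition}
For $0<\eta\le1/\beta$, let $r=1-\eta\beta$ (with $0^0=1$) and
\[
b=\frac{\alpha}{1-(1-\alpha)r^\tau},\qquad
P=b\sum_jc_jr^j=\frac{\alpha(1-br^q)}{\eta\beta},\qquad
\pi_j=c_j\,b\,r^{(q-1-j)\bmod\tau}.
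\]
The \emph{drift factor} is
\begin{equation}\label{eq:Gamma}
\Gamma=\frac mP-1=\frac{\eta\beta\,(\tau/\alpha-\Delta)}{1-b\,r^{\tau-\Delta}}-1\ \ge0 .
\end{equation}
\end{definition}

\begin{condition}\label{cond}
We have $\eta\le1/\beta$ and
\begin{align}
(1-b)P&\ge\Gamma b\,\pi_0,\label{eq:C1}\\
\sum_{j=1}^{\Delta}(1-r^j)&\le\Gamma b\sum_{j=q}^{\tau-1}r^j\qquad\text{if $\alpha<1$ and $0<\Delta<\tau$.}\label{eq:C2}
\end{align}
\end{condition}

\begin{lemma}\label{lem:cond}
Condition~\ref{cond} holds for all $\tau$ and $\Delta$ whenever $\alpha\le1/2$ and $\eta\beta\tau\le1/2$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:1} and~\ref{as:2} and Condition~\ref{cond}, for every $K\ge1$,
\begin{equation}\label{eq:main}
\E F(w^K)-F^\star\le\bar G_K\le\frac{D^2}{2\eta PK}+\frac{\Gamma^2\delta^2}{2\beta}+\frac\eta2\Big(\bar\sigma^2+(2+\ln\tau)\,\Gamma\sigma^2\Big).
\end{equation}
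\end{theorem}

Unlike \eqref{eq:old}, this bound does not accumulate over rounds and contains no Lipschitz constant. For $\alpha=1/2$ and $\eta\beta\tau\le1/2$ we have $P\ge\tau/8$ and $\Gamma=O(\eta\beta\tau)$. Tuning $\eta$ therefore recovers, at every delay, the delay-free rate of~\cite{koloskova}, apart from the logarithm in the last term. The next theorem shows that the second term is optimal.

\begin{theorem}\label{thm:lower}
Fix $\alpha,\tau,\Delta,\beta,\delta$, $\eta\le1/\beta$ and $\epsilon>0$. There is a $D_0$ such that, for all $D\ge D_0$ and $K\ge1$, some noiseless instance of Assumption~\ref{as:1} with two equally weighted devices in $\R^3$ has
\begin{equation}\label{eq:low1}
F(w^K)-F^\star\ge(1-\epsilon)\frac{\Gamma^2\delta^2}{2\beta}+\frac{D^2-D_0^2}{4\eta(mK+\tau)+2/\beta},
\end{equation}
and another such instance has
\begin{equation}\label{eq:low2}
\bar G_K\ge(1-\epsilon)\frac{\Gamma^2\delta^2}{2\beta}+\frac{D^2-D_0^2}{2\eta(mK+\tau)+2/\beta}.
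\end{equation}
For $D=D_0$ the instance is quadratic and does not depend on $K$.
\end{theorem}

\begin{corollary}[Exact floor]\label{cor}
Under Condition~\ref{cond},
\[
\sup\ \lim_{K\to\infty}\big(F(w^K)-F^\star\big)
=\frac{\delta^2}{2\beta}\left(\frac{\eta\beta\,(\tau/\alpha-\Delta)}{1-b\,(1-\eta\beta)^{\tau-\Delta}}-1\right)^{2},
\]
where the supremum is over noiseless instances of Assumption~\ref{as:1} with the given $\beta,\delta$ and any finite $D$.
\end{corollary}

Some condition is needed here, because quadratics are not always the worst case. For small $\eta$ we can say exactly when they are. At position $j$, device $i$ has then drifted from the global model by about $-\eta a_j\nabla F_i(w^\star)$, with $a_j$ as follows.

\begin{definition}
The \emph{age} at position $j$ is $a_j=(1-\alpha)\tau/\alpha+j$. Let $a=a_j$, with $j$ drawn with probability $c_j/m$. Its mean is
\[
\bar a=\frac{(1-\alpha)\tau^2+m^2}{2\alpha m}-\frac12 .
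\]
Define $\kappa\ge0$ by $\kappa^2=\sup_gJ(g)$, over convex $1$-smooth $g:\R\to\R$, where
\begin{equation}\label{eq:J}
J(g)=2\E\big[g(0)-g(a)+a\,g'(a)\big]-\Var g'(a).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:kappa}
\begin{enumerate}
\item[(i)] We have $\bar a^2\le\kappa^2\le\E a^2$, and $\kappa$ is nonincreasing in $\alpha$.
\item[(ii)] We have $\kappa=\bar a$ if and only if
\begin{equation}\label{eq:N}
\sum_jc_jj\le\bar a\,(m-c_0),\qquad\text{and}\qquad\Delta+1\le2\bar a\ \text{ if $\alpha<1$ and $0<\Delta<\tau$.}
\end{equation}
As $\eta\to0$, $\Gamma/(\eta\beta)\to\bar a$. If \eqref{eq:N} holds strictly, Condition~\ref{cond} holds for all small $\eta$.
\item[(iii)] Fix $\alpha$ and let $\tau$ be large enough. If $\alpha<7/8$, then \eqref{eq:N} holds strictly for every $\Delta$. If $7/8<\alpha<1$, it fails for some $\Delta$.
\end{enumerate}
\end{lemma}

The proof shows that \eqref{eq:N} says that the age is ``new better than used in expectation'', in the language of reliability theory~\cite{barlow}.

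\begin{theorem}\label{thm:small}
Fix $\beta,\delta,D>0$ and any $\alpha,\tau,\Delta$ for which at least two of the $c_j$ are positive. Take suprema over noiseless instances of Assumption~\ref{as:1}. As $\eta\to0$ and $\eta K\to\infty$,
\begin{align}
\sup\bar G_K&=(1+o(1))\left[\frac{D^2}{2\eta mK}+\frac{\beta\eta^2\delta^2\kappa^2}2\right],\label{eq:small1}\\
\sup\big(F(w^K)-F^\star\big)&\ge(1-o(1))\left[\frac{D^2}{4\eta mK}+\frac{\beta\eta^2\delta^2\kappa^2}2\right].\label{eq:small2}
\end{align}
Both statements remain true if the losses must be Lipschitz and satisfy $\|\nabla F_i-\nabla F\|\le\delta$ everywhere.
\end{theorem}

Thus both constants are exact for the average gap. For the best model the floor is exact, and the $1/K$ term is determined within a factor of two. If only one $c_j$ is positive, Condition~\ref{cond} holds for all $\eta\le1/\beta$ and Corollary~\ref{cor} applies instead.

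The last result gives up sharp constants to cover all the parameters allowed in~\cite{nickel}. It adapts the standard consensus-error argument for local SGD~\cite{khaled,woodworth}.

\begin{proposition}\label{prop:general}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, with $\|\nabla F_i-\nabla F\|\le\delta_i$ everywhere and $\sum_i\rho_i\delta_i^2\le\delta^2$. Let $\eta<2/\beta$, and let the weight at time $k\tau$ be $\alpha(k)\in[\alpha_0,1]$, where $\alpha_0>0$. Put $m_k=\tau-\alpha(k)\Delta$ and $\mu=\min\{1,2-\eta\beta\}$. Define $\sigma,\bar\sigma$ with maxima over $k$ in place of averages. Then
\[
\E F(w^K)-F^\star\le\frac{1+\eta\beta\tau}{2\mu}\left[\frac{D^2}{\eta\sum_{k<K}m_k}+\eta\bar\sigma^2+\beta\eta^2\Big(\frac{\delta\tau}{\alpha_0}+\sigma\sqrt{\frac\tau{\alpha_0}}\Big)^2\right].
\]
\end{proposition}

\section{Network Optimization Problem}\label{sec:opt}
\subsection{Combiner Weight}
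By Lemma~\ref{lem:kappa}(i), lowering $\alpha$ never lowers the floor in \eqref{eq:small1}, whatever the delay. Keeping part of the local model helps only the $1/K$ term, through $m$. Minimizing the bracket in \eqref{eq:small1} over $\eta$ gives $\eta\propto K^{-1/3}$ and the value
\[
\frac32(\beta\delta^2)^{1/3}\Big(\frac{D^2}{2K}\cdot\frac\kappa m\Big)^{2/3}.
\]
The best weight for this expression minimizes $\kappa/m$, and so does not depend on the data.

Suppose that communication takes the whole period, $\Delta=\tau\ge2$. Then
\[
\frac\kappa m\ge\frac{\bar a}m=\frac1\alpha+\frac{\tau-1}{2\tau(1-\alpha)},
\]
and by \eqref{eq:N} equality holds when $(1-\alpha)\tau/\alpha\ge1/2$. The right side is minimized at
\[
\alpha^\star=\Big(1+\sqrt{\tfrac{\tau-1}{2\tau}}\Big)^{-1},
\]
where $(1-\alpha^\star)\tau/\alpha^\star\ge1$. Hence $\alpha^\star$ minimizes $\kappa/m$. It tends to $2-\sqrt2$ as $\tau\to\infty$.

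\subsection{Minibatch Sizes}
Lemma~1 of~\cite{nickel} bounds the variance of a minibatch of $n_i$ out of $N_i$ datapoints by $2\Theta_i^2S_i^2(1/n_i-1/N_i)$. Here $S_i^2$ is the sample variance of the features, and $\Theta_i$ is a Lipschitz constant of the gradient in the features. The noise term of \eqref{eq:main} becomes
\[
\sum_i\eta\,\Theta_i^2S_i^2\rho_i\big(\rho_i+(2+\ln\tau)\Gamma\big)\Big(\frac1{n_i}-\frac1{N_i}\Big),
\]
which is convex in the $n_i$. If sizes change between rounds, $\sigma_i(k)^2$ is the larger of two such variance bounds and is still convex. The energy and time costs in~\cite{nickel} are affine functions of the sizes, or maxima of such functions. With \eqref{eq:main} in place of \eqref{eq:old}, their minibatch problem with fixed $\alpha$ and real-valued sizes is therefore a single convex program.

\section{Numerical Example}
\noindent The experiments in~\cite{nickel} use $\eta=0.02$, $\beta=1$, $L=25$, $\tau=20$ and $\Delta=19$. Take $\delta_i=0.5$ for all $i$, $\alpha=1/2$ and full batches. Lemma~\ref{lem:cond} applies, with $P\approx6.612$ and $\Gamma\approx0.588$. The bound \eqref{eq:old} exceeds $118K$. The bound \eqref{eq:main} is about $3.78\,D^2/K+0.0432$.

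\section{Conclusion and Future Work}
\noindent We determined the worst-case heterogeneity floor of {\tt StoFedDelAv} on smooth convex losses, exactly under Condition~\ref{cond} and to leading order in the stepsize for every weight and delay. Three questions remain. We do not know the exact floor at a fixed stepsize when Condition~\ref{cond} fails. Under uniformly bounded dissimilarity we have proved sharpness only as $\eta\to0$. Finally, we do not claim that the constants in the noise term are optimal.

\section{Appendix}
Dividing the losses by $\beta$ and multiplying $\eta$ by $\beta$ leaves the iterates unchanged. We therefore take $\beta=1$ and, after a translation, $w^\star=0$. Put
\[
e_i=\nabla F_i(0),\qquad f_i(y)=F_i(y)-F_i(0)-\ip{e_i}y .
\]
Then $f_i\ge0=f_i(0)$, $\sum_i\rho_ie_i=0$ and $\sum_i\rho_if_i=F-F^\star$.

We use the interpolation theorem of~\cite{taylor}. Finitely many triples $(y_l,\gamma_l,v_l)$ are points, gradients and values of one convex $1$-smooth function on $\R^d$ if and only if
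\begin{equation}\label{eq:interp}
v_j\ge v_l+\ip{\gamma_l}{y_j-y_l}+\tfrac12\|\gamma_j-\gamma_l\|^2\qquad\text{for all }j,l .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:cond}}
For $\tau=1$, \eqref{eq:C1} is an equality and \eqref{eq:C2} is void. Let $\tau\ge2$, $s=\eta\tau\le1/2$ and $Q=P/b=\sum_jc_jr^j$. Since $\alpha\le1/2$ and $r^{-\tau}\ge1+s+s^2/2$,
\[
1-b\ge\frac{1-r^\tau}{2-r^\tau}\ge\frac{s(1+s/2)}{(1+s)^2}\ge\frac{5s}9 .
\]
We have $c_j\in[1/2,1]$ and $1-r^j=\eta\sum_{l<j}r^l\ge(\eta j/\tau)\sum_{l<\tau}r^l$. Hence $(m-Q)/Q\ge\eta(\tau-1)/4\ge s/8$, and
\[
\Gamma b=(1-b)+(m-Q)/Q\ge2s/3 .
\]

For \eqref{eq:C2}, put $u=\eta(\Delta+1)\le s$. From $r^j\ge1-\eta j$,
\[
\frac{\sum_{j=1}^\Delta(1-r^j)}{\sum_{j=q}^{\tau-1}r^j}\le\frac u{2-2s+u}\le\frac s{2-s}\le\frac{2s}3\le\Gamma b .
\]

For \eqref{eq:C1}, since $\pi_0\le bc_0$, it suffices to show that $(1-b)Q/c_0\ge(m-Q)/(Q-c_0)$. The $c_j$ are nonincreasing, so the $c$-weighted mean of $j\in\{1,\dots,\tau-1\}$ is at most $\tau/2$. The right side is thus at most $(s/2)/(1-s/2)\le2s/3$. Since $r\ge3/4$, the left side is at least $(5s/9)(1+r/2)\ge55s/72$. \qed

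\subsection{Proof of Lemma~\ref{lem:kappa}}
(i) The choice $g(a)=a^2/2$ gives $J=\bar a^2$. Smoothness gives $g(0)-g(a)+ag'(a)\le a^2/2$, so $J\le\E a^2$. Next, $J(g)=\max_\gamma\E\omega_\gamma(a)$, where
\[
\omega_\gamma(s)=2\big(g(0)-g(s)+sg'(s)\big)-(g'(s)-\gamma)^2 .
\]
The maximizer is $\gamma=\E g'(a)\ge g'(0)$. For this $\gamma$ and almost every $s\ge0$,
\[
\omega_\gamma'(s)=2g''(s)\big(s-g'(s)+\gamma\big)\ge0 .
\]
So $J(g)$ cannot decrease when $a$ is replaced by a stochastically larger variable. Lowering $\alpha$ raises every $a_j$ and moves probability to the positions $j\ge q$, which makes $a$ stochastically larger.

(ii) Put $h(s)=s-g'(s)$, so that $h'$ is an arbitrary measurable function with values in $[0,1]$. Substitution in \eqref{eq:J} gives
\[
J(g)=\bar a^2+2\E\int_0^ah-2\bar a\E h(a)-\Var h(a)=\bar a^2+2\int_0^\infty h'(s)\Lambda(s)\,ds-\Var h(a),
\]
where $\Lambda(s)=\E(a-s)_+-\bar a\Pr(a>s)$. If $\Lambda\le0$, then $\kappa=\bar a$. Otherwise $\Lambda>0$ on an interval, by right continuity. Taking $h'$ to be a small multiple of the indicator of this interval gives $J>\bar a^2$.

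For $s<a_0$ we have $\Lambda(s)=-s$, and for $s\ge a_{\tau-1}$ we have $\Lambda(s)=0$. On $[a_{l-1},a_l)$ the maximum of $\Lambda$ is at the left endpoint, and
\[
m\Lambda(a_{l-1})=\sum_{j\ge l}\Big(\sum_{j'\ge j}c_{j'}-\bar ac_j\Big).
\]
The summand is nonincreasing in $j$ on each of the blocks $j<q$ and $j\ge q$. The sum is therefore convex in $l$ on each block, and it vanishes at $l=\tau$. So it suffices to check $l=1$ and, if $0<q<\tau$, $l=q$. These two checks are \eqref{eq:N}.

As $\eta\to0$, $1-br^j=\eta a_j+O(\eta^2)$, so $\Gamma/\eta\to\bar a$. After division by $\eta$, \eqref{eq:C1} tends to $a_0m\ge\bar ac_0$, which is equivalent to the first inequality of \eqref{eq:N}. Likewise \eqref{eq:C2} tends to the second.

(iii) With $v=m/\tau$,
\[
2\bar a-(\Delta+1)=\frac{\tau}{\alpha v}\Big(2\big(v-\tfrac14\big)^2+\tfrac78-\alpha\Big)-2 .
\]
If $\alpha<7/8$, this is positive for large $\tau$, uniformly in $\Delta$. Also $a_0m\ge\tau^2/56$ and $\bar ac_0\le\tau/\alpha$, so the first inequality is strict for large $\tau$. If $7/8<\alpha<1$, take $\Delta=\lfloor3\tau/(4\alpha)\rfloor$. Then $v\to1/4$, and the display is negative for large $\tau$. \qed

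\subsection{Proof of Lemma~\ref{lem:weights}}
Define $\Omega_0=(1-b)\sum_jc_jr^j$ and $\Omega_l=\eta\sum_{j\ge l}c_jr^{j-l}$ for $1\le l<\tau$.

\begin{lemma}\label{lem:weights}
We have $\sum_j\pi_j=P$ and $\sum_j\Omega_j=\Gamma P$. Under Condition~\ref{cond}, $\sum_j\Omega_jv_j\le\Gamma\sum_j\pi_jv_j$ for every nondecreasing sequence $v_0,\dots,v_{\tau-1}$.
\end{lemma}

\begin{proof}
Reversing the order of summation within each of the blocks $j<q$ and $j\ge q$ gives $\sum_j\pi_j=P$. Also $\sum_j\Omega_j=\sum_jc_j(1-br^j)=m-P$.

Let $T_l=\sum_{j\ge l}(\Omega_j-\Gamma\pi_j)$, so that $T_0=T_\tau=0$. Inequality \eqref{eq:C1} says that $T_1\le0$. If $0<q<\tau$, then $T_q\le0$: this is \eqref{eq:C2} when $\alpha<1$, and $T_q=0$ when $\alpha=1$. For $j\ge1$ the sequence $\Omega_j$ is nonincreasing, and $\pi_j$ is nondecreasing on each block. Hence $T_l$ is convex between consecutive indices just checked, and all $T_l\le0$. Finally,
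\[
\sum_j(\Omega_j-\Gamma\pi_j)v_j=\sum_{l=1}^{\tau-1}T_l(v_l-v_{l-1})\le0 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}
Let $\eta\le1$. Fix a device and drop its index. The function $H(y)=\frac12\|y\|^2-f(y)$ is convex and $1$-smooth. Its conjugate is therefore $H^*(z)=\frac12\|z\|^2+\varphi(z)$ with $\varphi$ closed and convex. Since $0\le H\le\frac12\|\cdot\|^2$, we have $\varphi\ge0=\varphi(0)$. With $h=\nabla H(y)$, strong convexity of $H^*$ gives
\begin{equation}\label{eq:FY}
B(y,z)\triangleq H(y)+H^*(z)-\ip yz\ge\tfrac12\|z-h\|^2,\qquad B(y,h)=0 .
\end{equation}
Taking $z=0$ gives $\frac12\|h\|^2\le H(y)$. A local step reads
\begin{equation}\label{eq:step}
y^+=ry+\eta(h-e-\nu).
\end{equation}
Put $\chi(z)=-\varphi(z)-\ip ez$.

Consider one cycle. Let $y_0$ be the local model just after the combination, $y_j$ the model after $j$ steps, and $y_\tau$ the model just before the next combination. Let $h_j=\nabla H(y_j)$. Write $[\,\cdot\,]=\E\sum_i\rho_i(\cdot)$, and let a bar denote the $\rho$-average over devices. Define
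\[
A_j=[H(y_j)],\quad M_j=\tfrac12[\|h_j\|^2],\quad V_j=[\|h_j-\bar h_j\|^2],\quad X_j=[\chi(h_j)],\quad N_j=\tfrac12\E\|\bar y_j\|^2 .
\]
Within a cycle, $\sigma^2$ and $\bar\sigma^2$ stand for that cycle's values $\sum_i\rho_i\sigma_i(k)^2$ and $\sum_i\rho_i^2\sigma_i(k)^2$.

\begin{lemma}\label{lem:step}
Within a cycle,
\begin{align}
A_{j+1}&\le rA_j+\eta M_j+\eta X_{j+1}+\tfrac12\eta^2\sigma^2,\label{eq:A}\\
X_l&\le\delta\sqrt{V_j}+\tfrac12(1+\ln\tau)\eta\sigma^2\qquad(l\le j).\label{eq:X}
\end{align}
\end{lemma}

\begin{proof}
Let $h^+=\nabla H(y^+)$ and $u=h^+-h$. By \eqref{eq:step} and \eqref{eq:FY},
\begin{align}
H(y^+)&=r\big(\ip y{h^+}-H^*(h^+)\big)+\eta\big(\ip h{h^+}-\tfrac12\|h^+\|^2+\chi(h^+)\big)-\eta\ip\nu{h^+}\nonumber\\
&\le rH(y)+\tfrac\eta2\|h\|^2+\eta\chi(h^+)-\tfrac12\|u\|^2-\eta\ip\nu u-\eta\ip\nu h\nonumber\\
&\le rH(y)+\tfrac\eta2\|h\|^2+\eta\chi(h^+)+\tfrac12\eta^2\|\nu\|^2-\eta\ip\nu h .\label{eq:one}
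\end{align}
The last term has mean zero, which proves \eqref{eq:A}.

For $z\in\operatorname{dom}\varphi$, add $H^*(z)-\ip{y^+}z$ to both sides of \eqref{eq:one}. This gives
\[
B(y^+,z)\le rB(y,z)+\tfrac\eta2\|h-z\|^2+\eta\big(\chi(h^+)-\chi(z)\big)+\tfrac12\eta^2\|\nu\|^2-\eta\ip\nu{h-z}.
\]
By \eqref{eq:FY}, the first two terms on the right sum to at most $B(y,z)$. Take $z=h_l$ and sum over the steps from $y_l$ to $y_j$, where $j>l$. Since $B(y_l,h_l)=0$ and $B\ge0$,
\[
X_l\le S_{l+1}+\tfrac12\eta\sigma^2,\qquad\text{where }S_l\triangleq\frac{X_l+\dots+X_j}{j-l+1}.
\]
It follows that $S_l\le S_{l+1}+\frac12\eta\sigma^2/(j-l+1)$ for every $l<j$. Iterating up to $S_j=X_j$ yields $X_l\le X_j+\frac12(1+\ln\tau)\eta\sigma^2$. Finally, $\varphi\ge0$ and $\bar e=0$ give $X_j\le-[\ip e{h_j-\bar h_j}]\le\delta\sqrt{V_j}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:R}}
Inequality \eqref{eq:X} holds only within a cycle. To pass through a combination we use, for $s\in[0,1]$, the potential
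\[
R(y,s)=\sup_{z\in\operatorname{dom}\varphi}\Big\{\ip{y+(1-s)e}z-\tfrac12\|z\|^2-s\varphi(z)\Big\}.
\]

\begin{lemma}\label{lem:R}
We have $R\ge0$, $R(y,1)=H(y)$ and
\begin{align}
H(y)&\le R(y,s)+(1-s)\chi(h),\label{eq:R1}\\
\E_\nu R(y^+,rs)&\le rR(y,s)+\tfrac\eta2\|h\|^2+\tfrac12\eta^2\E_\nu\|\nu\|^2,\label{eq:R2}\\
R\big(\alpha x+(1-\alpha)y,\ \alpha+(1-\alpha)s\big)&\le\alpha H(x)+(1-\alpha)R(y,s).\label{eq:R3}
\end{align}
\end{lemma}

\begin{proof}
Taking $z=0$ gives $R\ge0$, and taking $z=h$ gives \eqref{eq:R1}. Conjugacy gives $R(y,1)=H(y)$. As a supremum of affine functions, $R$ is jointly convex, which gives \eqref{eq:R3}. Joint convexity and $R(h-e,0)\le\frac12\|h\|^2$ give \eqref{eq:R2} when $\nu=0$. To add the noise, put $\hat y=y+(1-s)e$. The function
\[
R(y,s)-\tfrac12\|\hat y\|^2=-\inf_{z\in\operatorname{dom}\varphi}\big\{\tfrac12\|\hat y-z\|^2+s\varphi(z)\big\}
\]
is concave in $y$. By Jensen's inequality, the noise raises the mean of $R$ by at most $\frac12\eta^2\E_\nu\|\nu\|^2$.
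\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Attach a number $s$ to the run. It starts at $1$, is multiplied by $r$ at each step, and becomes $\alpha+(1-\alpha)s$ at each combination. Since
\begin{equation}\label{eq:b}
b=\alpha+(1-\alpha)br^\tau,
\end{equation}
induction shows that $s\in[b,1]$ just after every combination.

\emph{Step 1: scalar recursions.} Consider the cycle ending at time $k\tau$, with $k\ge1$. It contains the upload $x_k=\bar y_q$. Let $s$ be the number attached to its start, and define
\[
Z_0=[R(y_0,s)],\qquad Z_{j+1}=rZ_j+\eta M_j+\tfrac12\eta^2\sigma^2 .
\]
By \eqref{eq:R2}, $[R(y_j,r^js)]\le Z_j$. By \eqref{eq:R1} and \eqref{eq:A},
\begin{equation}\label{eq:M}
M_j\le A_j\le Z_j+Y_j,\qquad Y_j\triangleq r^j(1-s)X_0+\eta\sum_{l=1}^jr^{j-l}X_l .
\end{equation}
Averaging \eqref{eq:step} gives $\bar y_{j+1}=r\bar y_j+\eta\bar h_j-\eta\bar\nu$, so
\[
N_{j+1}\le rN_j+\eta\big(M_j-\tfrac12V_j\big)+\tfrac12\eta^2\bar\sigma^2 .
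\]
For $\theta\in[0,1]$ put $\mathcal L_j(\theta)=(1-\theta)Z_j+\theta N_j$. Combine the last display with \eqref{eq:M} and the identity $r(1-\theta)+\eta=1-r\theta$. The result is
\begin{equation}\label{eq:L}
\mathcal L_{j+1}(\theta)\le\mathcal L_j(r\theta)+\eta Y_j-\tfrac12\eta\theta V_j+\tfrac12\eta^2\big((1-\theta)\sigma^2+\theta\bar\sigma^2\big).
\end{equation}

\emph{Step 2: one cycle.} Let $\Phi_k=\mathcal L_0(br^q)\ge0$, and let $\Phi_{k+1}$ be the same quantity for the next cycle. We have $[H(x_k)]=N_q-G_k$ and $\alpha(1-br^q)=\eta P$. So \eqref{eq:R3} and convexity of the squared norm give
\[
\Phi_{k+1}\le\alpha N_q-\eta PG_k+(1-\alpha)\mathcal L_\tau(br^q).
\]
Apply \eqref{eq:L} for $j=\tau-1,\dots,q$. This leads to $\alpha N_q+(1-\alpha)\mathcal L_q(br^\tau)$, which equals $\mathcal L_q(b)$ by \eqref{eq:b}. Then apply \eqref{eq:L} for $j=q-1,\dots,0$, which leads to $\Phi_k$. In this chain, step $j$ is used with multiplier $c_j$ and with $c_j\theta=\pi_j$. Hence
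\begin{equation}\label{eq:cycle}
\Phi_{k+1}\le\Phi_k-\eta PG_k+\eta\sum_j\big(c_jY_j-\tfrac12\pi_jV_j\big)+\tfrac12\eta^2P(\Gamma\sigma^2+\bar\sigma^2).
\end{equation}

\emph{Step 3: the drift.} We have $\sum_jc_jY_j=\Omega_0'X_0+\sum_{l\ge1}\Omega_lX_l$, where $\Omega_0'=(1-s)\sum_jc_jr^j\in[0,\Omega_0]$. The sequence $v_l=\min_{l\le j<\tau}\sqrt{V_j}$ is nonnegative and nondecreasing. Put $\xi=\frac12(1+\ln\tau)\eta\sigma^2$. By \eqref{eq:X}, $X_l\le\delta v_l+\xi$. Lemma~\ref{lem:weights} now gives
\[
\sum_j\big(c_jY_j-\tfrac12\pi_jV_j\big)\le\sum_j\pi_j\big(\Gamma\delta v_j-\tfrac12v_j^2\big)+\Gamma P\xi\le\tfrac12P\Gamma^2\delta^2+\Gamma P\xi .
\]
Substituting in \eqref{eq:cycle},
\begin{equation}\label{eq:final}
G_k\le\frac{\Phi_k-\Phi_{k+1}}{\eta P}+\frac{\Gamma^2\delta^2}2+\frac\eta2\big(\bar\sigma^2+(2+\ln\tau)\Gamma\sigma^2\big).
\end{equation}

\emph{Step 4: the first cycle.} The cycle $k=0$ starts at position $q$, with $y_q=x_0$ and $s=1$. Start the recursions there, with $Z_q=A_q\le N_q\le D^2/2$ and $Y_j=\eta\sum_{l=q+1}^jr^{j-l}X_l$. Put $\Phi_0=\mathcal L_q(b)\le D^2/2$. Step~2, stopped at position $q$, gives \eqref{eq:cycle} with the sum restricted to $j\ge q$. Now $\sum_{j\ge q}c_jY_j=\sum_{l>q}\Omega_lX_l$, so Step~3 applies with $v_l=0$ for $l<q$. Thus \eqref{eq:final} also holds for $k=0$. Averaging it over $k=0,\dots,K-1$ and restoring $\beta$ proves \eqref{eq:main}. \qed

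\subsection{Proof of Lemma~\ref{lem:mirror}}
Both lower bounds use two mirrored devices. Let $f:\R^2\to\R$ be convex and $1$-smooth, with $f\ge0=f(0)$. Give weight $1/2$ to each of
\[
F_\pm(u,v)=f(u,\pm v)\mp\delta v .
\]
Then $w^\star=0$ is a minimizer, $F^\star=0$ and $\|\nabla F_\pm(0)\|=\delta$.

\begin{lemma}\label{lem:mirror}
Let $x^\circ=(u^\circ,0)$ and $y^\circ=(u^\circ,\ell)$ with $\ell\ge0$. Suppose that a round of device $+$, started at $y^\circ$ with global model $x^\circ$, ends at $y^\circ$. Then the run with $x_0=x^\circ$ satisfies $F(x_k)\ge f(x^\circ)-\ell\,|\partial_uf(x^\circ)|$ for all $k$.
\end{lemma}

\begin{proof}
Starting the devices at $(u^\circ,\pm\ell)$ gives a periodic run with global model $x^\circ$. Gradient steps are nonexpansive. Averaging and combining do not increase the largest distance between corresponding models of two runs. Hence the actual run has $\|x_k-x^\circ\|\le\ell$. By symmetry the second coordinate of $x_k$ is zero, so $F(x_k)=f(x_k)$. Convexity of $f$ completes the proof.
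\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\emph{The floor.} Take $\varepsilon\in(0,1)$ and $\varepsilon'=\sqrt{1-\varepsilon^2}$. Use the orthonormal coordinates $p=\varepsilon u+\varepsilon'v$ and $z=\varepsilon'u-\varepsilon v$, and let $f=p^2/2$. A step of device $+$ multiplies $p-\delta\varepsilon'$ by $r$ and lowers $z$ by $\eta\delta\varepsilon$.

Let $x^\circ=(-\varepsilon'\Gamma\delta/\varepsilon,\,0)$, with coordinates $p^\circ=-\varepsilon'\Gamma\delta$ and $z^\circ$. By \eqref{eq:b} and the identity $a_0=(1-\alpha)(a_0+\tau)$, the points
\[
p_j=\delta\varepsilon'\big(1-br^j(1+\Gamma)\big),\qquad z_j=z^\circ-\eta\delta\varepsilon(a_0+j),\qquad 0\le j\le\tau,
\]
form a periodic cycle of device $+$ when the global model is $x^\circ$. Put $\ell=\eta\delta m/\alpha$. At the upload, \eqref{eq:Gamma} and $a_0+q=m/\alpha$ give $p_q-p^\circ=\ell\varepsilon'$ and $z_q-z^\circ=-\ell\varepsilon$. The uploaded model is therefore $x^\circ+(0,\ell)$. Lemma~\ref{lem:mirror} yields
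\[
F(x_k)\ge\tfrac12(1-\varepsilon^2)\Gamma^2\delta^2-\varepsilon\ell\,\Gamma\delta\qquad\text{for all }k .
\]
For small $\varepsilon$ this is at least $(1-\epsilon)\Gamma^2\delta^2/2$. Set $D_0=\|x^\circ\|$.

\emph{The $1/K$ term.} Add to both losses the Huber function of a third coordinate $s$, equal to $s^2/2$ for $|s|\le\lambda$ and to $\lambda|s|-\lambda^2/2$ otherwise. Start this coordinate at $D_1=(D^2-D_0^2)^{1/2}$, and put $W=\eta(mK+\tau)$. If $D_1\ge\lambda(W+1)$, every gradient in the first $K$ rounds equals $\lambda$ in this coordinate. The coordinate then adds $\lambda(D_1-\eta mk\lambda)-\lambda^2/2$ to $F(x_k)$.

For $\lambda=D_1/(2W+1)$, this is at least $D_1^2/(4W+2)$ for every $k<K$, which proves \eqref{eq:low1}. For $\lambda=D_1/(W+1)$, its average over $k<K$ is at least $D_1^2/(2W+2)$, which proves \eqref{eq:low2}. \qed

Corollary~\ref{cor} follows by letting $K\to\infty$ in \eqref{eq:main} and in \eqref{eq:low1} with $D=D_0$, and then letting $\epsilon\to0$.

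\subsection{Proof of Theorem~\ref{thm:small}}
\emph{Upper bound.} In this part, constants in $O(\cdot)$ depend only on $\alpha,\tau,\Delta$. The round from $x_k$ to $x_{k+1}$ has one step at each position $j$. Let $y_{ikj}$ be the point at which device $i$ evaluates that gradient, and put $p_{ikj}=\nabla f_i(y_{ikj})$. Let $\E_j$ and $\Var_j$ refer to the weights $c_j/m$. Then
\[
x_{k+1}=x_k-\eta m\bar p_k,\qquad\bar p_k=\sum_i\rho_i\E_jp_{ikj}.
\]
Define
\[
\zeta_{ikj}=y_{ikj}-x_k+\eta a_je_i,\qquad u_{ik}=w_i(k\tau-\Delta)-x_k+\eta(m/\alpha)e_i ,
\]
where $w_i(k\tau-\Delta)$ is the uploaded model. The updates give
\[
u_{i,k+1}=(1-\alpha)u_{ik}-\eta m(\E_jp_{ikj}-\bar p_k),\qquad\|\zeta_{ikj}\|\le\|u_{ik}\|+\eta\sum_l\|p_{ikl}\| .
\]
Let $\rms$ denote the root mean square over $i$ (with weights $\rho_i$), $k<K$ and $j$ (uniformly). Summing the geometric recursion for $u_{ik}$ gives
\[
\rms(\zeta)=O\big(\eta\rms(p)+\eta\delta/\sqrt K\big).
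\]
Smoothness and $\|\nabla f_i\|^2\le2f_i$ give $\rms(p)\le(2\bar G_K)^{1/2}+O(\eta\delta)+\rms(\zeta)$. For small $\eta$, therefore, $\rms(p)=O(\bar G_K^{1/2}+\eta\delta)$.

Let $\mathcal B_i(x,y)=f_i(x)-f_i(y)-\ip{\nabla f_i(y)}{x-y}$. For $p=\nabla f_i(y)$, inequality \eqref{eq:interp} between $0$ and $y$ gives
\begin{equation}\label{eq:three}
f_i(x)\le\ip px+\mathcal B_i(x,y)-\tfrac12\|p\|^2 .
\end{equation}
Consequently,
\[
f_i(x_k)\le\ip{\E_jp_{ikj}}{x_k}+\big\{\E_j\mathcal B_i(x_k,y_{ikj})-\tfrac12\Var_jp_{ikj}\big\}.
\]
Suppose first that all $\zeta_{ikj}$ vanish. Then the braces are at most $\frac12\eta^2\|e_i\|^2\kappa^2$. This is trivial if $e_i=0$. Otherwise apply \eqref{eq:J} to $g(s)=f_i(x_k-\eta se_i)/(\eta\|e_i\|)^2$, and note that the variance of a vector is at least that of its component along $e_i$.

In general, put $y'=x_k-\eta a_je_i$ and use
\[
\mathcal B_i(x,y)-\mathcal B_i(x,y')=\mathcal B_i(y',y)+\ip{\nabla f_i(y')-\nabla f_i(y)}{x-y'} .
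\]
Together with smoothness, this shows that the $\zeta_{ikj}$ change the braces by $O\big(\sum_j\|\zeta_{ikj}\|(\eta\|e_i\|+\|\zeta_{ikj}\|)\big)$. Finally,
\[
\ip{\bar p_k}{x_k}=\frac{\|x_k\|^2-\|x_{k+1}\|^2}{2\eta m}+\frac{\eta m}2\|\bar p_k\|^2 .
\]
Averaging over $i$ and $k$ gives
\[
\bar G_K\le\frac{D^2}{2\eta mK}+\frac{\eta^2\delta^2\kappa^2}2+O\big(\eta\rms(p)^2+\eta\delta\rms(\zeta)+\rms(\zeta)^2\big).
\]
The last term is $O(\eta)\bar G_K+O(\eta+K^{-1/2})\eta^2\delta^2$. Since $\kappa\ge\bar a>0$, this proves the upper bound in \eqref{eq:small1}.

\emph{Lower bound.} Choose $g$ with $J(g)$ as close to $\kappa^2$ as desired. Replace it by $(1-2\mu)g(s)+\mu s^2/2$ with small $\mu>0$, which changes $J$ arbitrarily little. Now $\mu\le g''\le1-\mu$, so $g$ satisfies \eqref{eq:interp} strictly at distinct points. Affine terms do not affect $J$. For any $\epsilon>0$ we may therefore arrange that
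\[
\E g'(a)=0,\qquad\E\lambda(a)=0,\qquad\text{where }\lambda(s)\triangleq g(s)+\tfrac12g'(s)^2-sg'(s)+\epsilon .
\]
Then $g(0)=J(g)/2-\epsilon$. Apply \eqref{eq:interp} between the minimizer of $g$ and $a$, and take expectations. Since $a$ is not constant, $\min g\ge\epsilon_0-\epsilon$ for some $\epsilon_0>0$ that does not depend on $\epsilon$. Take $\epsilon<\epsilon_0$. Then
\begin{equation}\label{eq:pos}
g(s)-\tfrac12g'(s)^2\ge\min g>0\qquad\text{for all }s .
\end{equation}

We use mirrored devices with $f(w)=(\eta\delta)^2\tilde f(w/(\eta\delta))$, and measure lengths in units of $\eta\delta$. A step of device $+$ is then $w\mapsto w-\eta\nabla\tilde f(w)+(0,1)$. Let $x^\circ=(1/\varepsilon,0)$ and $\gamma(s)=(\varepsilon\lambda(s),g'(s))$, with $\varepsilon\in(0,1)$. Run one round from $y^\circ=x^\circ+(0,m/\alpha)$ with global model $x^\circ$, using the prescribed vector $\gamma(a_j)$ as $\nabla\tilde f$ at position $j$. Since $\sum_jc_j\gamma(a_j)=0$, the round ends at $y^\circ$. Its query points are $y_j=x^\circ+(0,a_j)+O(\eta)$, uniformly in $\varepsilon$.

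To construct $\tilde f$, we interpolate the triples
\[
(0,0,0),\qquad\big(x^\circ,\gamma(0),g(0)\big),\qquad\big(y_j,\gamma(a_j),g(a_j)\big)\quad(c_j>0).
\]
Steps with $c_j=0$ are discarded by the combiner and need no data. If $\alpha=1$, the triple for $j=0$ is the one at $x^\circ$ and is listed once. There are three kinds of inequality in \eqref{eq:interp}.
\begin{itemize}
\item Those not involving the origin are the strict inequalities for $g$, up to $O(\varepsilon^2+\eta)$.
\item Those with the origin as base point are \eqref{eq:pos}, up to $O(\varepsilon^2)$.
\item The others require $\ip\gamma y-g-\frac12\|\gamma\|^2\ge0$. The left side equals $\epsilon+O(\varepsilon^2+\eta)$.
\end{itemize}
All of them hold for small $\varepsilon$ and $\eta$. So a convex $1$-smooth interpolant $\tilde f$ exists, and its minimum is $\tilde f(0)=0$. In the original units, Lemma~\ref{lem:mirror} gives
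\[
F(x_k)\ge\eta^2\delta^2\big(J(g)/2-\epsilon-\varepsilon|\lambda(0)|m/\alpha\big)\qquad\text{for all }k .
\]
The factor in parentheses can be made arbitrarily close to $\kappa^2/2$. The initial distance $D_0=\eta\delta/\varepsilon$ tends to zero with $\eta$. Adding the Huber coordinate from the proof of Theorem~\ref{thm:lower} proves the lower bounds in \eqref{eq:small1} and \eqref{eq:small2}.

For the last claim, let $C$ bound the norms of the prescribed gradients; it does not depend on $\eta$. Replace $\tilde f$ by its infimal convolution with $C\|\cdot\|$. This restricts the conjugate to the ball of radius $C$. The new function is therefore convex, $1$-smooth and $C$-Lipschitz, and it interpolates the same triples. The losses are now Lipschitz and satisfy $\|\nabla F_\pm-\nabla F\|\le(1+C\eta)\delta$ everywhere. Using $\delta/(1+C\eta)$ in place of $\delta$ completes the proof. \qed

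\subsection{Proof of Proposition~\ref{prop:general}}
Let $y_i$ be the local models at some time, $\bar y$ their average, and $U=\sum_i\rho_i\|y_i-\bar y\|^2=\frac12\sum_{i,l}\rho_i\rho_l\|y_i-y_l\|^2$. The map $y\mapsto y-\eta\nabla F(y)$ is nonexpansive. A step therefore gives $\E U^+\le(\sqrt{\E U}+\eta\delta)^2+\eta^2\sigma^2$, and a combination multiplies $U$ by $(1-\alpha(k))^2$. By induction, $\sqrt{\E U}\le\eta(\delta s+\sigma\sqrt s)$, where $s$ starts at $0$, grows by $1$ at each step, and is multiplied by $1-\alpha(k)$ at each combination. Always $s\le\tau/\alpha_0$. Hence
\[
\tfrac12(\E U+\eta\bar\sigma^2)\le\xi\triangleq\tfrac12\eta\bar\sigma^2+\tfrac12\eta^2\big(\delta\tau/\alpha_0+\sigma\sqrt{\tau/\alpha_0}\big)^2 .
\]

Let $p=\sum_i\rho_i\nabla F_i(y_i)$. Averaging \eqref{eq:three} gives, for every $x$,
\[
F(x)-F^\star\le\ip px+\tfrac12\big(\|x-\bar y\|^2+U-\|p\|^2\big).
\]
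Combine the cases $x=\bar y$ and $x=\bar y-p$ with weights $\mu$ and $1-\mu$. Since $2-\mu\ge\eta$,
\[
\ip p{\bar y}+U/2\ge\mu\big(F(\bar y)-F^\star\big)+\tfrac\eta2\|p\|^2 .
\]
Write $N=\frac12\E\|\bar y\|^2$ and $E=\E F(\bar y)-F^\star$. Each step then satisfies
\[
N^+\le N-\eta\mu E+\eta\xi,\qquad E^+\le E+\eta\xi/\mu .
\]
The second inequality follows from smoothness and $\|p-\nabla F(\bar y)\|^2\le U$, because $\eta\sqrt U\|p\|-\eta(1-\eta/2)\|p\|^2\le\eta U/(2\mu)$.

Let $E_{kj}$ be the value of $E$ before the step at position $j$ of round $k$, and let $c_{kj}$ be the weight of that step. The first inequality and convexity at the combinations give
\[
\sum_{k<K}\sum_jc_{kj}E_{kj}\le\frac{D^2}{2\eta\mu}+\frac\xi\mu\sum_{k<K}m_k .
\]
The second inequality and convexity give $G_{k+1}\le(1-c_{kj})G_k+c_{kj}E_{kj}+m_k\eta\xi/\mu$ for every $j$. Summing over $j$,
\[
m_kG_k\le\tau(G_k-G_{k+1})+\sum_jc_{kj}E_{kj}+\tau m_k\eta\xi/\mu .
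\]
The round after $x_{K-1}$ does not affect $w^K$ and may be taken noiseless. Summing over $k<K$ and using $G_0\le D^2/2$,
\[
\sum_{k<K}m_kG_k\le\frac{1+\eta\tau}\mu\Big(\frac{D^2}{2\eta}+\xi\sum_{k<K}m_k\Big).
\]
Since $\E F(w^K)-F^\star\le\min_{k<K}G_k$, the proposition follows. \qed

\end{document}
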